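\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,bm,enumitem}
\usepackage[hidelinks]{hyperref}

\newcommand{\Om}{\Omega}
\newcommand{\A}{\mathcal A}
\newcommand{\M}{\mathcal M}
\newcommand{\I}{\mathcal I}
\newcommand{\E}{\mathbb E}
\newcommand{\1}{\mathbf 1}
\newcommand{\bw}{\bm\omega}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\Enc}{Enc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{The Limits of Certified Calibration with Unrestricted Messages:\\
Announced versus Random Sample Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study what a public sample of authentic state--message records guarantees
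to a Bayesian receiver who does not know the installed information policy. The
environment is the certified-calibration model of Zhang and Li, with finitely
many actions and with arbitrary finite message sets in place of direct
recommendations. If the sample size is announced before the policies are
designed, calibration of any size can be neutralized: exact perfect Bayesian
equilibria approximate every feasible outcome that is obedient on average over
sender types. This holds for two states under full binding. It holds for
atomless states under every binding probability, given strict average
obedience when binding is partial. It can fail on every finite state space
with three or more states. If the sample size is random and independent of the
data, we determine the worst-case violation of obedience under the true
policy, for every distribution of the size, up to a factor depending only on
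the number of actions (at least three). With at most $N$ records, the optimal
guarantee has order $N^{-1/3}$. The upper bound holds in every game with
bounded payoffs and uses no assumption on the separation, number, or prior
weights of the candidate policies. The lower bound holds in a three-action game
with an atomless state, even if the size is chosen after inspecting the
candidates.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In Bayesian persuasion, the receiver can evaluate a recommendation because she
knows the policy that produced it~\cite{KG}. When the policy is opaque, the
natural substitute is a track record. She observes past messages together with
the states they concerned, and infers what the next message means. One expects
a long and authentic record to restore the usual discipline, so that her
behavior is nearly obedient under the policy actually in force.

Zhang and Li~\cite{ZL} give this idea an equilibrium formulation. A hidden
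persistent type determines an installed policy, which binds with probability
$\rho$. A trusted certifier publishes $N$ independent records, and a fresh
deployment follows. For a fixed, separated dictionary of types with common
recommendation support, they show that a strictly obedient true type is
followed in an exact equilibrium with high probability. The required sample
size depends on the prior and on the separation. Messages are direct
recommendations, and the joint design of the dictionary is left open.

This raises two questions. First, does calibration constrain a designer who
chooses the dictionary, including its language, with the certifier's procedure
in mind? Second, what can a certifier guarantee for \emph{all} dictionaries at
once? Both matter when an adviser's output is a long report whose
interpretation must itself be learned from the record.

An example shows the difficulty. Let $\rho=1$. The state is a fair bit, which
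the receiver wants to match. With probability $0.6$ the sender is a friend who
shares this goal. Otherwise he is an enemy who wants a mismatch. If the friend
reports the state and the enemy reports its opposite, one record exposes the
enemy. Suppose instead that the messages are encoded so that any $N$ of them
look like noise, while any $N+1$ reveal a single bit: the parity of their
$N+1$ states, reversed if the sender is an enemy. Such an encoding exists, up
to an arbitrarily small failure probability. At deployment the receiver
recovers this bit and subtracts the $N$ certified states. Following the result
is strictly optimal, since it is correct with probability $0.6$. Yet against
the enemy she is always wrong, however large $N$ is.

Our contributions are threefold.
\begin{enumerate}[leftmargin=1.8em,label=(\roman*)]
\item \emph{Announced calibration can be neutralized.}
For every $N$, each feasible profile of type-contingent outcomes whose average
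is obedient can be approximately implemented. This holds when there are two
states and $\rho=1$. It also holds when the state is atomless, provided that
average obedience is strict if $0<\rho<1$; see Theorem~\ref{thm:vacuity}.
\item \emph{An exact characterization for finite states.}
When $\rho=1$, the implementable profiles are the projection of an explicit
polytope. On every finite space with at least three states, there is a game in
which large announced samples exclude some profile that is obedient on average;
see Theorem~\ref{thm:tables} and Proposition~\ref{prop:three}.
\item \emph{The sharp guarantee from a random size.}
For every law $P$ of the sample size, the expected violation of obedience under
the true policy is $O(|\A|\,\Psi(P))$, where $\A$ is the action set and
$\Psi$ is an explicit measure of the concentration of $P$. One three-action
game with an atomless state attains this order for every $P$. In particular,
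the optimal worst-case guarantee from at most $N$ records has order
$N^{-1/3}$; see Theorem~\ref{thm:sharp} and Corollary~\ref{cor:rate}.
\end{enumerate}

As in~\cite{ZL}, the policy is installed by an institution and the whole record
is public. We do not model the sender's choice of policy, data-dependent
stopping, or a certifier who withholds records. The encodings use very large
message sets. Some growth is unavoidable, because Lemma~\ref{lem:holdout} gives
the rate $N^{-1/2}$ for every fixed message set.

Section~\ref{sec:literature} discusses earlier work, and
Section~\ref{sec:model} defines the environment.
Sections~\ref{sec:announced} and~\ref{sec:random} treat announced and random
sizes, and Section~\ref{sec:conclusion} concludes. The appendices contain the
proofs.

\section{Relation to the Literature}
\label{sec:literature}

\paragraph{Partial commitment and calibration.}
The hidden binding shock appears in Min~\cite{Min} and in Lipnowski, Ravid, and
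Shishkin~\cite{LRS}. The two-stage environment, the gate, and the requirement
that an unbound sender obtain his best action come from Zhang and
Li~\cite{ZL}, the closest work. Their finite-sample theorem shows that a good
type is accepted. We ask how far the resulting behavior can be from obedience
under whichever type is realized. The friend and the enemy are
Sobel's~\cite{Sobel}.

\paragraph{Learning an opaque mechanism.}
Probine et al.~\cite{Probine} design signals for a receiver who acts on
empirical frequencies. Doval and Smolin~\cite{DS} require a mechanism to remain
incentive compatible given what unlimited use reveals about it. In both papers,
learning constrains the designer. We show that, for a Bayesian receiver, an
announced finite sample need not impose even an approximation of the long-run
constraint. This differs from the manipulation of tests by ignorant
forecasters~\cite{Sandroni}: our policy is stationary and the receiver's prior
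is correct.

\paragraph{Merging and pinning.}
Merging and reputation arguments control a Bayesian's errors through the prior
weight or the entropy of the truth~\cite{KL,FL,Gossner}. These bounds are not
uniform over dictionaries. Conditioning on a random number of observations,
combined with a bounded monotone potential, is the idea of the pinning
lemma~\cite{Montanari,RT}. Our upper bound combines that idea with a holdout
comparison and a covering argument. The main technical step is the matching
lower bound, which shows that the resulting exponent $1/3$ cannot be improved.

\paragraph{Secret sharing and leave-one-out evaluation.}
Lemma~\ref{lem:psm} is an instance of ad hoc private simultaneous
messages~\cite{FKN,BGIK,BIK}, built from one-time truth tables~\cite{IKMOP}.
Lemma~\ref{lem:seal} uses one-time pads and additive secret sharing. We prove
both for completeness and claim no cryptographic novelty. Our tables are
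related to one-inclusion prediction~\cite{HLW}, and the parity device in the
example is the familiar strategy from hat-guessing puzzles. Leave-one-out
estimates are known to fail for unstable rules~\cite{KR}, and Luo and
Barber~\cite{LB} prove limits on black-box tests of learning algorithms. Here
the rule cannot be chosen to be pathological. It must be the Bayes rule of a
receiver who knows the entire dictionary.

\section{The Certified-Calibration Environment}
\label{sec:model}

\subsection{Primitives and dictionaries}

The state $\omega$ has law $\mu$ on a standard Borel space $\Om$. If $\Om$ is
finite, $\mu$ has full support. Statements about states hold $\mu$-almost
everywhere, and all functions are measurable. The receiver has a finite action
set $\A$ and payoff $u:\A\times\Om\to[0,1]$. The sender's \emph{payoff type}
$\theta$ has a full-support prior $\lambda$ on a finite set. His set of best
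actions in state $\omega$ is $B^\theta(\omega)$. The binding probability is
$\rho\in[0,1]$.

A \emph{dictionary} specifies a finite message set $\M$ and a finite-valued
seed $r$, whose law may depend on $\theta$. For each \emph{structural type}
$\tau=(\theta,r)$, it specifies a binding kernel $\pi^\tau:\Om\to\Delta(\M)$
and a discretionary prescription $\sigma^\tau:\Om\to\Delta(\M)$. Write
\[
\phi^\tau=\rho\pi^\tau+(1-\rho)\sigma^\tau .
\]
The dictionary is common knowledge. The sender and the installed device know
$\tau$, and the receiver does not. The seed only labels structural types that
share a payoff function, which~\cite{ZL} also permits. Our departures are that
$\M$ need not equal $\A$ and that $\Om$ may be infinite.

\subsection{Calibration and deployment}

In Stage I, the certifier publishes $Z_n=((\omega_t,m_t))_{t=1}^n$. Given
$\tau$, the records are independent, with $\omega_t\sim\mu$ and
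$m_t\sim\phi^\tau(\cdot\mid\omega_t)$. A public gate accepts or rejects the
transcript. After rejection, the receiver takes an action that is optimal
under $\mu$.

In Stage II, after acceptance, a fresh state is drawn. With probability $\rho$
the message is drawn from $\pi^\tau$. Otherwise the sender chooses it, knowing
$\tau$, the state, and the transcript $z$. The receiver observes $(z,m)$ and
acts. As in~\cite{ZL}, equilibrium means weak perfect Bayesian equilibrium
(PBE) of this continuation: both players are sequentially rational, and beliefs
obey Bayes' rule after messages of positive probability.

\subsection{Outcomes and obedience}

An \emph{outcome} is a kernel $y:\Om\to\Delta(\A)$. Define
\[
D_{a,b}(y)=\int y(a\mid\omega)\,[u(a,\omega)-u(b,\omega)]\,d\mu,
\qquad
R(y)=\sum_{a\in\A}\max_{b\in\A}\bigl(-D_{a,b}(y)\bigr).
\]
Thus $R(y)\ge0$ is the receiver's largest gain from relabeling her actions,
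also called swap regret. The outcome is \emph{obedient} if $R(y)=0$. It is
\emph{strictly obedient} if $D_{a,b}(y)>0$ whenever $a$ has positive
probability and $b\ne a$.

A profile $(y^\theta)$ is \emph{pooled obedient} if
$\bar y=\sum_\theta\lambda(\theta)y^\theta$ is obedient and
\begin{equation}
y^\theta(B^\theta(\omega)\mid\omega)\ge1-\rho
\quad\text{for all }\theta,\omega.
\label{eq:feasible}
\end{equation}
Condition~\eqref{eq:feasible} is the type-wise feasibility condition
of~\cite{ZL}. Pooled obedience is what their equilibrium construction requires
when there is no calibration at all.

\section{Announced Sample Sizes and Pooled Implementation}
\label{sec:announced}

\subsection{Neutralizing calibration}

In this section the sample size $N\ge1$ is known when the dictionary is chosen.

\begin{definition}[Implementation]
\label{def:implement}
A profile $(y^\theta)$ is \emph{$N$-implementable} if, for every
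$\varepsilon>0$, there are a dictionary, a gate, and an exact PBE after every
feasible accepted transcript, such that:
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item given each $\theta$, the gate accepts with probability at least
$1-\varepsilon$;
\item an unbound sender obtains an action in $B^\theta(\omega)$, and his
strategy is within $\varepsilon$ of $\sigma^\tau(\cdot\mid\omega)$ in total
variation;
\item given each $\theta$, the law of the deployment state and action is within
$\varepsilon$ of $\mu\otimes y^\theta$ in total variation.
\end{enumerate}
\end{definition}

Condition (b) excludes the trivial way of defeating calibration, in which the
sender behaves differently once it is over.

\begin{theorem}[Announced calibration]
\label{thm:vacuity}
Every $N$-implementable profile is pooled obedient. Conversely, a pooled
obedient profile is $N$-implementable for every $N$ in each of the following
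cases:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $\mu$ is atomless, and either $\rho\in\{0,1\}$ or $\bar y$ is strictly
obedient;
\item $|\Om|=2$ and $\rho=1$.
\end{enumerate}
In both cases, accepted transcripts can be made uninformative about $\theta$.
\end{theorem}

Under full binding, with either two states or an atomless state, the value of
joint dictionary design is therefore the same for every $N$ as it is without
calibration. The proof is in Appendix~\ref{app:announced}.

In case (i), a recommendation can be read only with the help of $N$
\emph{other} records whose states have been revealed. The deployment message
has $N$ such helpers. Each calibration message has only $N-1$. The receiver
thus reads the advice she must act on, and none of the advice she could have
checked. This uses fine detail of the state as a key. A binary state has no
such detail, so case (ii) needs the following characterization.

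\subsection{Finite states and leave-one-out tables}

Let $\Om$ be finite and write $\bw=(\omega_0,\dots,\omega_N)$. A \emph{table}
is a list $T=(T_0,\dots,T_N)$ of maps $\Om^N\to\A$. It recommends
$T_t(\bw_{-t})$ to a receiver who knows every state except $\omega_t$. A
\emph{table scheme} is a family of kernels $K^\theta(T\mid\bw)$. It is
\emph{obedient} if, for all $T$, $t$, $\bw_{-t}$, and $b$,
\begin{equation}
\sum_{\theta,\omega_t}\lambda(\theta)\mu(\omega_t)K^\theta(T\mid\bw)
\bigl[u(T_t(\bw_{-t}),\omega_t)-u(b,\omega_t)\bigr]\ge0 .
\label{eq:table}
\end{equation}
Its outcome for type $\theta$ is given by the law of
$(\omega_t,T_t(\bw_{-t}))$, where $t$ is uniform,
$\bw\sim\mu^{\otimes(N+1)}$, and $T\sim K^\theta(\cdot\mid\bw)$.

\begin{theorem}[Finite-state characterization]
\label{thm:tables}
Let $\Om$ be finite and $\rho=1$. A profile is $N$-implementable if and only if
it is the outcome of an obedient table scheme.
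\end{theorem}

Under these assumptions, joint dictionary design is a finite, though very
large, linear program. With two states, we obtain every pooled obedient profile
from tables that depend only on the number of ones among the known states. With
three or more states, the program has further constraints.

\begin{proposition}[Three or more states]
\label{prop:three}
Let $3\le|\Om|<\infty$ and $\rho=1$. For every full-support $\mu$, there are a
receiver decision problem and a pooled obedient profile with two payoff types
that fails to be $N$-implementable for all sufficiently large $N$.
\end{proposition}

\section{Random Sample Sizes and Statistical Certification}
\label{sec:random}

\subsection{Certification error}

Now let the sample size have a commonly known law $P$ on $\{0,1,\dots\}$. It is
drawn after the dictionary is fixed, independently of the type and the data.
Suppose that all transcripts are accepted and that deployment follows the
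certified kernel $\phi^\tau$. The receiver then uses a \emph{Bayes rule}
$\alpha(\cdot\mid z,m)$, supported on the maximizers of
$\E[u(a,\omega)\mid z,m]$. Given $(\tau,z)$, the realized outcome is
\[
y^{\tau,z}(a\mid\omega)=\sum_m\phi^\tau(m\mid\omega)\,\alpha(a\mid z,m).
\]
Define the \emph{certification error} and its worst case by
\[
e_n=\E\,R(y^{\tau,Z_n}),
\qquad
\Err(P)=\sup\sum_nP(n)\,e_n ,
\]
where the supremum is over all dictionaries and Bayes rules for the given game.
Since $R$ is convex, a small error also makes the outcome of each payoff type
nearly obedient. It therefore rules out the pooling in
Theorem~\ref{thm:vacuity}.

Let $U_n$ be the receiver's expected payoff from a Bayes rule with $n$ records.
It is nondecreasing in $n$ and lies in $[0,1]$.

\begin{lemma}[Holdout comparison]
\label{lem:holdout}
For all $n\ge0$ and $\ell\ge1$,
\begin{equation}
e_n\le U_{n+\ell}-U_n+|\A|/\sqrt\ell .
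\label{eq:holdout}
\end{equation}
Moreover, $e_n\le\sqrt{|\A||\M|/n}$ for $n\ge1$.
\end{lemma}

By the second bound, direct recommendations have error at most $|\A|/\sqrt n$.
Comparison with Theorem~\ref{thm:vacuity} shows that, under calibration, the
restriction to direct recommendations is a substantive assumption.

\subsection{The sharp guarantee}

Call a finite family of disjoint, nonempty, finite intervals
$I_1,\dots,I_J\subset\{0,1,\dots\}$ \emph{admissible} if
$\sum_j|I_j|^{-1/2}\le1$. Define
\[
\Psi(P)=\sup_{\text{admissible}}\ \sum_{j}\frac{P(I_j)}{\sqrt{|I_j|}} .
\]
For the lower bound we use one fixed game $\mathcal G^*$. Its state
$\omega=(w,\zeta)$ is uniform on $\{-1,1\}\times[0,1]$. Its actions are
$L,M,H$, with
\[
u(L,\omega)=\tfrac{11}{16},\qquad
u(M,\omega)=\tfrac{11}{16}+\tfrac w4,\qquad
u(H,\omega)=\tfrac12+\tfrac w2 .
\]
The receiver chooses $L$, $M$, or $H$ according as the posterior mean of $w$ is
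below $0$, between $0$ and $3/4$, or above $3/4$. The sender is indifferent
among actions, so following the prescription is optimal for every $\rho$.

\begin{theorem}[Sharp certification error]
\label{thm:sharp}
Fix $\rho\in[0,1]$.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item In every game and for every $P$,
$\Err(P)\le58(|\A|+1)\,\Psi(P)$.
\item In $\mathcal G^*$, for every admissible family there is a dictionary
under which every Bayes rule satisfies
\[
e_n\ge\frac1{4000\sqrt{|I_j|}}\quad\text{for all $j$ and all }n\in I_j .
\]
Consequently $\Err(P)\ge\Psi(P)/4000$ for every $P$.
\end{enumerate}
\end{theorem}

Part (a) is robust to the features of Definition~\ref{def:implement}. With an
arbitrary gate, and with deployment kernels within $\varepsilon$ of $\phi^\tau$
in total variation, its bound increases by at most $4\varepsilon$; see
Appendix~\ref{app:upper}. Each dictionary in part (b) depends on $\zeta$ only
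through a finite partition. The lower bound therefore also holds with a finite
state space whose size depends on the family.

\begin{corollary}[Optimal randomization]
\label{cor:rate}
Let $p^*=\max_nP(n)$.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item In every game, $\Err(P)\le116(|\A|+1)(p^*)^{1/3}$. In $\mathcal G^*$,
$\Err(P)\ge p^*/4000$. Hence a sequence of laws has vanishing error in all
games if and only if $p^*\to0$.
\item In $\mathcal G^*$, for every window of $N$ consecutive sample sizes, one
dictionary has $e_n\ge N^{-1/3}/8000$ for all $n$ in the window and all Bayes
rules.
\end{enumerate}
\end{corollary}

A uniform size on a window of length $N$ thus has worst-case error
$\Theta(N^{-1/3})$ in $\mathcal G^*$, wherever the window is located. Adding a
known number of records does not improve the order of the guarantee. Moreover,
every dictionary has $e_n\le\varepsilon$ for some
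$n=O(|\A|^3\varepsilon^{-3})$, while some dictionaries require
$n=\Omega(\varepsilon^{-3})$. The exponent is therefore the same for a
certifier who inspects the dictionary before choosing the size.

\subsection{Why the exponent is one third}

By \eqref{eq:holdout}, an error $\delta$ raises the receiver's value by order
$\delta$ over the next $O(\delta^{-2})$ records. Her value can rise in this way
only $O(1/\delta)$ times. Errors of size $\delta$ can therefore occupy only
$O(\delta^{-3})$ sample sizes.

To attain this bound, we release one weak signal of strength $\delta$ in each
interval. Its sign is unknown, so the receiver sometimes reads it backwards.
When the next interval begins, a fraction of order $\delta$ of the cases is
revealed outright, in a way that makes the old signal useless on all remaining
cases. This returns the receiver to indifference.

The obstacle is that records are exchangeable. Once the receiver can read the
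new signal, she can also read it on her $n$ earlier records. When
$n\gg\delta^{-2}$, these would reveal its sign at once. We prevent this by
adding a Gaussian noise term for every set of $k\approx n\delta^2$ cases,
shared by the members of that set. A new case belongs to $\binom n{k-1}$
observed sets, enough to average the noise down to a constant. The whole
transcript contains only $\binom nk\approx\delta^{-2}\binom n{k-1}$ sets. For
learning the sign, it is therefore worth only about $\delta^{-2}$ independent
records. Appendix~\ref{app:lower} gives the proof.

\section{Conclusion}
\label{sec:conclusion}

Authentic records, a stable policy, and a correct prior do not by themselves
make behavior obedient under the true policy. With unrestricted messages, an
announced sample can be absorbed into the code. A random sample size restores
a guarantee that is uniform over dictionaries, and $\Psi(P)$ gives its
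worst-case order. With at most $N$ records, that order is $N^{-1/3}$ at best.

The lower bound uses three actions and a rich state. We have not determined the
optimal rate for two actions or for a fixed finite state space. The finite-state
characterization assumes full binding, and its analogue for $0<\rho<1$ remains
open.

\appendix

\section{Proofs for Announced Sample Sizes}
\label{app:announced}

A \emph{case} is a calibration record or the deployment. In all constructions,
each case draws an independent uniform \emph{identity} from a large finite set
$\I$ and displays it in its message. Among $n+1$ cases, two identities coincide
with probability at most $(n+1)^2/|\I|$.

\subsection{Two encodings}

Let $G$ be a finite abelian group. A \emph{dossier} for identity $i$ is a
family $V=(V(S))_{S\subseteq\I\setminus\{i\}}$ of elements of $G$.

\begin{lemma}[Sealed dossiers]
\label{lem:seal}
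There are a finite key set $\Xi$, a finite-valued random pad $p$, and an
encoder $\Enc_p(i,V,\xi)$ with the following property. Fix distinct identities
$i_0,\dots,i_n$, dossiers $V_0,\dots,V_n$, and keys $\xi_1,\dots,\xi_n$. Let
$\xi_0$ be uniform on $\Xi$ and independent of $p$. Put
$C=\{i_1,\dots,i_n\}$, and call an entry $V_t(S)$ \emph{open} if
$S\subseteq C$.

Then the open entries can be decoded from the messages
$\Enc_p(i_t,V_t,\xi_t)$ and the keys $\xi_1,\dots,\xi_n$. Every message profile
that displays these identities and decodes to the given open entries has the
same probability, which depends only on $|\I|$, $|G|$, and $n$.
\end{lemma}

\begin{proof}
Let $p(i,S,j)$, for $j\in S\subseteq\I\setminus\{i\}$, be independent and
uniform on $G$. List the pads with last index $j$ as a vector
$p^j\in G^d=:\Xi$, where $d$ does not depend on $j$. Set
\[
\Enc_p(i,V,\xi)=\Bigl(i,\ \bigl(V(S)+\textstyle\sum_{j\in S}p(i,S,j)\bigr)_S,\
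p^i+\xi\Bigr).
\]
The last component of message $0$ is uniform and independent of $p$. The last
components of messages $1,\dots,n$ are independent and uniform, and together
with the known keys they determine $p^j$ for $j\in C$. This decodes every open
entry. If $S\not\subseteq C$, the mask of $V_t(S)$ contains a pad $p(i_t,S,j)$
with $j\notin C$, which occurs in no other mask. Given the last components,
these masked entries are therefore independent and uniform.
\end{proof}

\begin{lemma}[Encoding a table]
\label{lem:psm}
Let $\Om$ be finite and let $(K^\theta)$ be a table scheme. There are a finite
seed $r$, with law depending on $\theta$, and an encoder $\Enc_r(i,\omega)$
with the following property. Suppose identities $i_0<\dots<i_N$ have states
$\bw$. Each message profile $\bm m$ displaying these identities decodes to a
table $T(\bm m)$ and has probability $c\,K^\theta(T(\bm m)\mid\bw)$, for a
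constant $c>0$. Any $N$ of the messages are uniformly distributed given their
identities.
\end{lemma}

\begin{proof}
Identify $\Om$ and the set of tables with cyclic groups. Independently for each
$S\subseteq\I$ of size $N+1$, draw a uniform shift $\bm r_S\in\Om^{N+1}$. For
each $\bm v\in\Om^{N+1}$, draw
$T_S(\bm v)\sim K^\theta(\cdot\mid\bm v-\bm r_S)$ and split it into $N+1$
uniform additive shares, indexed by $0,\dots,N$. These draws form the seed.

Identity $i$ in state $\omega$ sends the following for each $S\ni i$. If $i$
has rank $t\in\{0,\dots,N\}$ in $S$, it sends the pointer $\omega+r_{S,t}$. It
also sends share $t$ of $T_S(\bm v)$ for every $\bm v$ whose coordinate $t$
equals that pointer.

The pointers are independent and uniform. All $N+1$ shares are sent for exactly
one pair, namely $S=\{i_0,\dots,i_N\}$ and $\bm v=\bw+\bm r_S$. Their sum has
law $K^\theta(\cdot\mid\bw)$ whatever the pointers, and they are uniform given
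their sum. For every other pair a share is missing, so the shares sent are
independent and uniform. If one message is removed, every pair has a missing
share.
\end{proof}

\subsection{Necessity and the atomless case}

\begin{proof}[Proof of necessity in Theorem~\ref{thm:vacuity}]
The receiver best responds after both acceptance and rejection, so the average
equilibrium outcome is obedient. By (a) and (b) of
Definition~\ref{def:implement}, type $\theta$ obtains an action in
$B^\theta(\omega)$ with probability at least $(1-\varepsilon)(1-\rho)$ in each
state. Both properties pass to the limit as $\varepsilon\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:vacuity}(i)]
As in~\cite{ZL}, write
$y^\theta=\rho\hat\pi^\theta+(1-\rho)\hat\sigma^\theta$, where these are
kernels into $\A$ and $\hat\sigma^\theta(\cdot\mid\omega)$ is supported on
$B^\theta(\omega)$. If $\rho<1$, condition~\eqref{eq:feasible} lets us take
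$\hat\sigma^\theta$ to be $y^\theta$ conditioned on $B^\theta(\omega)$.

Identify $\A$ with a cyclic group $G$ and apply Lemma~\ref{lem:seal}. By
Lyapunov's theorem that an atomless finite-dimensional vector measure has
convex range~\cite{Lyapunov}, there is a map $\xi:\Om\to\Xi$ such that
\begin{equation}
\int_{\{\xi=x\}}f\,d\mu=\frac1{|\Xi|}\int f\,d\mu\qquad(x\in\Xi)
\label{eq:lyapunov}
\end{equation}
for each of the finitely many functions $f=h\,\hat\pi^\theta(a\mid\cdot)$ and
$f=h\,\hat\sigma^\theta(a\mid\cdot)$, where $h=1$ or $h=u(b,\cdot)$.

\emph{Dictionary and strategies.}
The seed is the pad $p$. In state $\omega$, the binding kernel draws an
identity $i$ and an action $a\sim\hat\pi^\theta(\cdot\mid\omega)$. It sets
$V(S)=a$ when $|S|=N$, draws all other entries independently and uniformly, and
sends $\Enc_p(i,V,\xi(\omega))$. The prescription does the same with
$\hat\sigma^\theta$. The gate accepts when the calibration identities are
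distinct. Let $C$ be their set, and call an identity outside $C$ \emph{fresh}.
The unbound sender uses the prescription conditioned on a fresh identity, which
changes it by $N/|\I|$ in total variation.

After an on-path message with a fresh identity, the receiver decodes $V_0(C)$
and takes that action. After any other message, she best responds to her Bayes
belief, or to an arbitrary belief if the message is off path.

\emph{Receiver optimality.}
Given a fresh identity, the deployment is bound with probability
\[
\rho'=\frac{\rho(1-N/|\I|)}{1-\rho N/|\I|}.
\]
Put $\tilde y^\theta=\rho'\hat\pi^\theta+(1-\rho')\hat\sigma^\theta$ and
$\tilde y=\sum_\theta\lambda(\theta)\tilde y^\theta$. If $\rho\in\{0,1\}$, then
$\tilde y=\bar y$. Otherwise $\tilde y$ uses the same actions as $\bar y$ and
converges to it as $|\I|\to\infty$. In either case, $\tilde y$ is obedient for
large $|\I|$.

Fix an accepted $z$ and a message $m$ with a fresh identity that decodes to
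$a$. Let $\mathcal L^\theta(a',x)$ be the probability of these $N+1$ messages,
given $\theta$, the identities, the calibration states, the action $a'$ drawn
at deployment, and the deployment key $x$. The only open entry with $|S|=N$ is
$V_0(C)$, because a calibration case has only $N-1$ other identities in $C$.
All other open entries are uniform. Lemma~\ref{lem:seal} therefore gives
\begin{equation}
\frac1{|\Xi|}\sum_x\mathcal L^\theta(a',x)=c\,\1\{a'=a\}
\label{eq:flat}
\end{equation}
for a constant $c>0$. For $h=1$ or $h=u(b,\cdot)$, the unnormalized posterior
expectation of $h$ is, by \eqref{eq:lyapunov} and \eqref{eq:flat},
\[
\sum_{\theta,a'}\lambda(\theta)\int h(\omega)\,\tilde y^\theta(a'\mid\omega)\,
\mathcal L^\theta(a',\xi(\omega))\,d\mu
=c\int h(\omega)\,\tilde y(a\mid\omega)\,d\mu .
\]
Thus $m$ is on path exactly when $a$ has positive probability under $\tilde y$,
and in that case $a$ is optimal.

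\emph{Sender optimality and the outcome.}
Suppose $\rho<1$. For almost every $\omega$, each action in the support of
$\hat\sigma^\theta(\cdot\mid\omega)$ has positive probability under $\tilde y$
and is followed. The sender thus obtains a best action and cannot gain by
deviating. On the exceptional null set, let him send any optimal message; this
does not affect beliefs.

As $|\I|\to\infty$, the acceptance probability tends to one and the outcome of
type $\theta$ tends to $y^\theta$. Finally, summing \eqref{eq:flat} over
deployment messages with $a'$ fixed shows that the likelihood of an accepted
transcript does not depend on $\theta$.
\end{proof}

\subsection{Finite states}

\begin{proof}[Proof of Theorem~\ref{thm:tables}]
Given an obedient table scheme, use Lemma~\ref{lem:psm} and accept when the
calibration identities are distinct. Accepted transcripts are then
uninformative about $\theta$. Suppose the deployment identity is fresh and has
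rank $t$ among the $N+1$ identities. The receiver knows $T$ and $\bw_{-t}$. Her
posterior on $(\theta,\omega_t)$ is proportional to
$\lambda(\theta)\mu(\omega_t)K^\theta(T\mid\bw)$, so $T_t(\bw_{-t})$ is optimal
by \eqref{eq:table}. After repeated identities and off-path messages, let her
best respond to her belief. The sender has no move, so this is a PBE. The rank
$t$ is uniform, and the outcome converges to that of the scheme as
$|\I|\to\infty$.

Conversely, take an implementation with tolerance $\varepsilon$. Replace play
after rejection by a Bayes response to the message. This changes each outcome
by at most $\varepsilon$ and gives a Bayes rule $\alpha$, which we extend
arbitrarily to impossible observations. Draw $N+1$ records. Independently for
each $t$ and each $\bm v\in\Om^N$, draw $T_t(\bm v)$ from
$\alpha(\cdot\mid z,m_t)$, where $z$ pairs the other $N$ messages, in order,
with the states $\bm v$. This defines a table scheme with the same outcomes as
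$\alpha$.

Given the messages, $T$ is independent of $(\theta,\bw)$. Hence $T_t(\bw_{-t})$
is optimal conditional on the messages, $\bw_{-t}$, and $T$. Averaging over the
messages gives \eqref{eq:table}. The outcomes of obedient table schemes form a
compact set, so we may let $\varepsilon\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:vacuity}(ii)]
Let $\Om=\{0,1\}$. Put
$\Gamma^\theta(a,a')=y^\theta(a\mid0)\,y^\theta(a'\mid1)$ and
$\Gamma=\sum_\theta\lambda(\theta)\Gamma^\theta$. The marginals of $\Gamma$ are
$\bar y(\cdot\mid0)$ and $\bar y(\cdot\mid1)$. There are therefore stochastic
kernels $Q^\downarrow,Q^\uparrow$ on $\A$ with
\begin{equation}
\Gamma(a,a')=\bar y(a\mid0)\,Q^\downarrow(a'\mid a)
=\bar y(a'\mid1)\,Q^\uparrow(a\mid a').
\label{eq:factor}
\end{equation}
Given $\theta$ and $k=\sum_t\omega_t$, draw a sequence $Y_{-1},\dots,Y_{N+1}$
as follows. First draw $(Y_k,Y_{k-1})\sim\Gamma^\theta$. Then draw
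$Y_{i-1}\sim Q^\downarrow(\cdot\mid Y_i)$ for $i=k-1,\dots,0$, and
$Y_{i+1}\sim Q^\uparrow(\cdot\mid Y_i)$ for $i=k,\dots,N$. Define the table by
$T_t(\bm v)=Y_j$, where $j$ is the number of ones in $\bm v$.

Fix $t$ and $\bw_{-t}$ with $j$ ones, so that $k=j+\omega_t$. For either value
of $\omega_t$, the recommendation $Y_j$ has law $y^\theta(\cdot\mid\omega_t)$.
The scheme thus has the required outcomes. Apply the first factorization in
\eqref{eq:factor} when $\omega_t=0$, and the second when $\omega_t=1$. In both
cases,
\[
\sum_\theta\lambda(\theta)\Pr(Y\mid\theta,\bw)
=\bar y(Y_j\mid\omega_t)
\prod_{i=0}^{j}Q^\downarrow(Y_{i-1}\mid Y_i)
\prod_{i=j}^{N}Q^\uparrow(Y_{i+1}\mid Y_i).
\]
The products do not depend on $\omega_t$. The left side of \eqref{eq:table} is
therefore a nonnegative multiple of $D_{Y_j,b}(\bar y)\ge0$. The construction
in the proof of Theorem~\ref{thm:tables} completes the argument.
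\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:three}]
Choose an injective $h:\Om\to[-\frac12,\frac12]$ with $\int h\,d\mu=0$, and put
$\beta_\pm=(1\pm h)\mu$. Give the receiver one action for each affine piece of
the convex function
$\beta\mapsto\|\beta-\beta_+\|_1+\|\beta-\beta_-\|_1$. Add two actions $\pm1$,
whose expected payoffs are affine functions supporting
$\beta\mapsto\|\beta-\beta_\mp\|_1$ at $\beta_\pm$. Action $\pm1$ is then
optimal at $\beta_\pm$ and nowhere else. Rescale payoffs into $[0,1]$.

Take two equally likely types, with $y^1(\pm1\mid\omega)=\frac12\pm h(\omega)$
and $y^2(\pm1\mid\omega)=\frac12$. Their average induces the posteriors
$\beta_\pm$, so the profile is pooled obedient.

Suppose an obedient table scheme has this outcome. Fix a table $T$ of positive
probability, and let $\nu$ be the law of $\bw$ given $T$. On the support of
$\nu$, every recommendation is $\pm1$, so obedience forces
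$\nu(\cdot\mid\bw_{-t})=\beta_{T_t(\bw_{-t})}$. Both posteriors have full
support. Changing one coordinate at a time shows that $\nu$ has full support.

Fix $s\ne t$ and all other coordinates. Write $\nu(i,j)$ for the mass at
$\omega_t=i$, $\omega_s=j$. Let $\chi_t(j)$ and $\chi_s(i)$ indicate that $T_t$
and $T_s$ recommend $+1$. The function $g=\log(\beta_+/\beta_-)$ is injective.
Computing $\log\frac{\nu(i,j)\nu(i',j')}{\nu(i',j)\nu(i,j')}$ from each of the
two conditional laws gives
\[
[\chi_t(j)-\chi_t(j')]\,[g(i)-g(i')]=[\chi_s(i)-\chi_s(i')]\,[g(j)-g(j')].
\]
Since $|\Om|\ge3$, there are $i\ne i'$ with $\chi_s(i)=\chi_s(i')$. Hence
$\chi_t$ is constant. It follows that every $T_t$ is a constant map and that
$\nu=\bigotimes_t\beta_{T_t}$.

Let $X=(N+1)^{-1}\sum_tT_t\,h(\omega_t)$ and $v=\int h^2d\mu>0$. Given $T$, the
variable $X$ has mean $v$ and variance at most $1/(4(N+1))$. The outcome $y^2$
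requires $\E[X\mid\theta=2]=0$. Therefore
$v/2\le\E|X-v|\le1/(2\sqrt{N+1})$, which fails when $N+1>v^{-2}$.
\end{proof}

\section{Proof of the Upper Bound}
\label{app:upper}

\begin{proof}[Proof of Lemma~\ref{lem:holdout}]
Condition on $(\tau,Z_n)$. Put $G_{ab}=-D_{a,b}(y^{\tau,Z_n})$, and let $p_a$
be the probability of action $a$ under $y^{\tau,Z_n}$. Let $\hat G_{ab}$ be the
average of $\alpha(a\mid Z_n,m)[u(b,\omega)-u(a,\omega)]$ over $\ell$ further
records. It has mean $G_{ab}$ and variance at most $p_a/\ell$. Choose
$\hat b(a)$ to maximize $\hat G_{ab}$. Then
\[
\E\,G_{a\hat b(a)}
\ge\E\max_b\hat G_{ab}-\E\max_b|\hat G_{ab}-G_{ab}|
\ge\max_bG_{ab}-\sqrt{|\A|p_a/\ell}.
\]
A receiver with $n+\ell$ records can draw $a$ from $\alpha(\cdot\mid Z_n,m)$
and play $\hat b(a)$. Sum over $a$, use $\sum_a\sqrt{p_a}\le\sqrt{|\A|}$, and
take expectations. This gives $U_{n+\ell}\ge U_n+e_n-|\A|/\sqrt\ell$.

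For the second bound, let $U^*$ be the expected payoff of a receiver who knows
$\tau$. She can carry out any relabeling, so $e_n\le U^*-U_n$. Repeat the
calculation with messages in place of actions, estimating
$\E[\1\{m=m'\}u(b,\omega)\mid\tau]$ for each $m'$ and $b$ from the $n$ records.
It gives $U_n\ge U^*-\sqrt{|\A||\M|/n}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(a)]
Define a measure by $\Delta(\{n\})=U_{n+1}-U_n$. Its total mass is at most one.
Fix $d$ and consider the dyadic subintervals of $\{0,\dots,2^d-1\}$. For such
an interval, let $I^+=I\cup(I+|I|)$. Call $I$ \emph{light} if
$\Delta(I^+)\le|I|^{-1/2}$, and \emph{heavy} otherwise. Singletons are light,
so the maximal light intervals form a partition $\mathcal P$. Applying
\eqref{eq:holdout} with $\ell=|I|$ gives
\begin{equation}
e_n\le(|\A|+1)\,|I|^{-1/2}\qquad(n\in I\in\mathcal P).
\label{eq:light}
\end{equation}

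Process the heavy intervals in nondecreasing order of length. Select $K$ if
$K^+$ is disjoint from the enlargements of all previously selected intervals.
The selected intervals satisfy $\sum_K|K|^{-1/2}\le\sum_K\Delta(K^+)\le1$. For
every heavy $I$, the set $I^+$ meets $K^+$ for some selected $K$ with
$|K|\le|I|$. For given $K$ and $i\ge0$, at most three dyadic intervals of
length $2^i|K|$ have this property. Hence
\[
\sum_{I\text{ heavy}}|I|^{-1/2}\le3\sum_{i\ge0}2^{-i/2}=\frac3{1-2^{-1/2}} .
\]
Unless $\mathcal P$ consists of a single interval, each of its members is one
of the two halves of a heavy interval. In either case,
\[
\sum_{I\in\mathcal P}|I|^{-1/2}\le\frac{6\sqrt2}{1-2^{-1/2}}<29 .
\]

Give $I$ the weight $|I|^{-1/2}\le1$. Start with each member of $\mathcal P$ in
its own group, and merge two groups whenever their total weight is at most one.
At the end, every group is admissible and at most one has weight at most $1/2$.
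There are thus at most $58$ groups. By \eqref{eq:light},
$\sum_{n<2^d}P(n)e_n\le58(|\A|+1)\Psi(P)$. Let $d\to\infty$.
\end{proof}

\paragraph{Gates and perturbed deployment.}
Play after rejection has $R=0$. Replacing it by certified deployment and a
Bayes rule can therefore only increase the error. If the deployment kernel is
always within $\varepsilon$ of $\phi^\tau$, a best response to it earns at
least $U_n-2\varepsilon$ under $\phi^\tau$. The gain from any relabeling
differs by at most $2\varepsilon$ between the two kernels. Thus
\eqref{eq:holdout} and \eqref{eq:light} hold with $4\varepsilon$ added, and so
does the bound in part (a).

\section{Proof of the Lower Bound}
\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(b)]
Order the intervals from left to right and write
$I_j=\{n_j,\dots,n_j+\ell_j-1\}$. Set
\[
\delta_j=\frac1{30\sqrt{\ell_j}},\qquad
k_j=1+\Bigl\lfloor\frac{n_j}{2\ell_j}\Bigr\rfloor,\qquad
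s_j^2=\binom{n_j}{k_j-1}.
\]
Admissibility gives $\sum_j\delta_j\le1/30$. Let $\varphi$ and $\Phi$ be the
standard normal density and distribution function. We first analyze an ideal
Gaussian experiment and then turn it into a finite dictionary.

\medskip\noindent\emph{Step 1: the ideal experiment.}
There is one independent \emph{layer} for each interval. For layer $j$, the
seed contains a sign $b_j$ with $\Pr(b_j=1)=2/3$. It also contains independent
standard normal variables $\gamma_{j,K}$, one for each $K\subseteq\I$ of size
$k_j$.

Consider a case with identity $i$ and state sign $w$. For each layer it draws a
fresh $F_j\sim\mathcal N(\delta_jb_j,1)$ and a flag $f_j\in\{0,1\}$,
independently of $w$, with
\[
\Pr(f_j=0\mid F_j,b_j)
=\frac{\min\{\varphi(F_j-\delta_j),\varphi(F_j+\delta_j)\}}
{\varphi(F_j-\delta_jb_j)} .
\]
Its \emph{readings} in layer $j$ are
\[
W_j(i,K)=w\,(F_j+s_j\gamma_{j,K}),\qquad i\in K,\ |K|=k_j .
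\]
For every $j$ with $n_j\le|S|$, its dossier entry $V(S)$ lists the readings
$W_j(i,K)$ with $K\subseteq S\cup\{i\}$, and the values $f_{j'}w$ for all
$j'<j$.

In the ideal experiment, the $n$ calibration identities form a set $C$ of size
$n$, and the deployment identity $i_0$ is outside $C$. The receiver sees the
identities, the calibration states, and the open entries, which are those with
$S\subseteq C$.

Fix $j$ and $n\in I_j$. No layer after $j$ is open, and no flag of layer $j$ is
open. For the deployment, she sees all readings in layers $j'\le j$ with
$i_0\in K\subseteq C\cup\{i_0\}$, and the values $f_{j'}w$ for $j'<j$. The open
calibration readings involve only sets $K\subseteq C$. They share no variable
$\gamma_{j',K}$ with the deployment readings. From now on, $w$ is the
deployment sign, and $b,\delta,k,s,\ell$ refer to layer $j$.

\medskip\noindent\emph{Step 2: earlier layers reveal everything or nothing.}
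If the deployment has $f_{j'}=1$ for some $j'<j$, the receiver learns $w$ and
does not choose $M$. Let $\mathcal E$ be the complementary event. Whatever the
seed, $\Pr(f_{j'}=1)=2\Phi(\delta_{j'})-1\le\delta_{j'}$. Hence
$\Pr(\mathcal E)\ge29/30$, and $\mathcal E$ is independent of $w$, the seed,
the calibration data, and layer $j$.

Given $\mathcal E$, each deployment variable $F_{j'}$ with $j'<j$ has an even
density that does not depend on $b_{j'}$. The vector of all terms
$F_{j'}+s_{j'}\gamma_{j',K}$ with $j'<j$ and $i_0\in K$ is therefore symmetric
about zero. It is independent of $w$, the signs, the calibration data, and
layer $j$. Both properties survive multiplication by $w$. On $\mathcal E$, the
earlier deployment readings are thus pure noise.

\medskip\noindent\emph{Step 3: calibration says little about $b$.}
Only layer $j$ is informative about $b$. If $n=n_j$, none of its calibration
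readings is open. Otherwise, multiplying them by the known state signs gives
\[
\delta b+s\gamma_{j,K}+\eta_i\qquad(i\in K\subseteq C),
\]
where the $\eta_i$ are independent standard normal variables. These data are a
garbling of $(\delta b+s\gamma_{j,K})_{K\subseteq C}$. The relative entropy
$\kappa$ between their laws under $b=-1$ and $b=1$ is therefore at most
$2\delta^2\binom nk/s^2$.

Since $k>n_j/(2\ell)$ and $n<n_j+\ell$, we have $n/k\le3\ell$. Since
$k-1\le n_j/(2\ell)\le n_j/2$,
\[
\frac{\binom nk}{s^2}
=\frac nk\prod_{i=0}^{k-2}\Bigl(1+\frac{n-1-n_j}{n_j-i}\Bigr)
\le3\ell\exp(1)<9\ell .
\]
Here the product is empty if $k=1$. Otherwise each of its $k-1$ factors is at
most $1+2\ell/n_j$. It follows that $\kappa\le18\delta^2\ell=1/50$.

Let $\Lambda$ be the likelihood ratio of $b=1$ to $b=-1$. The two laws are
Gaussian with a common covariance, so
$\log\Lambda\sim\mathcal N(-\kappa,2\kappa)$ under $b=-1$. This includes the
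case $n=n_j$, where $\kappa=0$. Markov's inequality gives
\[
\Pr(|\log\Lambda|\ge\log2\mid b=-1)\le\frac{2\kappa+\kappa^2}{(\log2)^2}<\frac14 .
\]
The posterior mean of $b$ given calibration is
$\bar b=(2\Lambda-1)/(2\Lambda+1)$. It is almost surely nonzero, and
\begin{equation}
\Pr(0<\bar b<3/5\mid b=-1)\ge3/4 .
\label{eq:misled}
\end{equation}

\medskip\noindent\emph{Step 4: the receiver's action and its error.}
Given $(w,b)$, the $\binom n{k-1}$ deployment readings in layer $j$ are
independent of calibration. They are Gaussian, with mean $\delta wb\,\1$ and
covariance $\1\1^\top+s^2\mathrm{Id}$. Their average $\bar W$ is sufficient for
$wb$, and
\[
\bar W\sim\mathcal N(\delta wb,v),\qquad
v=1+s^2\Big/\binom n{k-1}\in(1,2].
\]
The sign $wb$ is uniform and independent of $b$ and calibration. Writing
$w=b\cdot(wb)$, we find that the posterior mean of $w$ on $\mathcal E$ is
\[
\bar b\,\tanh(\delta\bar W/v).
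\]
This is almost surely different from $0$ and $3/4$, so the Bayes action is
almost surely unique.

Condition on $\mathcal E$, on $b=-1$, and on the calibration data. The receiver
chooses $M$ when $\bar W$ lies in some set $B$. With $\varphi_v$ the
$\mathcal N(0,v)$ density,
\[
\E[-w\,\1\{\bar W\in B\}]
=\tfrac12\int_B[\varphi_v(x-\delta)-\varphi_v(x+\delta)]\,dx .
\]
For every $B$ this is at least $-g$, where
\[
g=\Phi(\delta/\sqrt v)-\tfrac12\ge\delta\varphi(1/30)/\sqrt2\ge\delta/4 .
\]
On the event in \eqref{eq:misled}, we have $B=(0,\infty)$, and the expression
equals $g$. Its average over the calibration data is therefore at least $g/2$.
Writing $a$ for the receiver's action,
\begin{equation}
X_n:=\E\Bigl[-\frac w4\,\1\{a=M\}\,\1\{b=-1\}\Bigr]
\ge\frac14\cdot\frac13\cdot\frac{29}{30}\cdot\frac\delta8
>\frac1{3000\sqrt\ell}.
\label{eq:X}
\end{equation}

\medskip\noindent\emph{Step 5: a finite dictionary.}
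Take nested finite partitions of $\mathbb R$ that generate the Borel sets, and
replace each reading by its cell. By martingale convergence, the posterior mean
of $w$ converges almost surely to its ideal value. That value almost surely
avoids the two thresholds. The Bayes action therefore eventually equals the
ideal action, whatever the tie-breaking, and $X_n$ converges uniformly over
Bayes rules. There are finitely many relevant $n$, so one partition preserves
all the strict bounds \eqref{eq:X}. Its choice does not depend on $|\I|$, since
identities are only labels in the ideal experiment.

Dossier entries now take finitely many values. Embed them in a finite abelian
group, apply Lemma~\ref{lem:seal}, and add the pad to the seed. Let the key of
a case be a uniformly distributed function $\xi(\zeta)$ of its state. Let both
$\pi^\tau$ and $\sigma^\tau$ send the sealed dossier.

The calibration keys are public. The deployment key is uniform and independent
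of $w$, the seed, and the dossiers. When identities are distinct, the lemma
shows that the messages reveal the open entries and carry no further
information about $(w,b)$. The receiver then faces exactly the discretized
ideal experiment. Taking $|\I|$ large makes repeated identities so rare that
every Bayes rule has $X_n\ge1/(4000\sqrt{\ell_j})$ for all $j$ and all
$n\in I_j$.

It remains to make the seed finite. For each seed, consider the joint law of
$(b_1,\dots,b_J)$ and the triples $(w,\xi,m)$ of $n_J+\ell_J$ cases. This is a
point in a finite-dimensional simplex. The mean of a bounded random vector lies
in the convex hull of its range. A finitely supported seed therefore gives the
same average law. This replacement changes neither the Bayes rules nor $X_n$
for $n\in\bigcup_jI_j$.

Finally, $u(L,\omega)-u(M,\omega)=-w/4$, and $b_j$ is a function of $\tau$.
Hence
\[
R(y^{\tau,z})\ge\max\{0,-D_{M,L}(y^{\tau,z})\}
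\ge-\1\{b_j=-1\}\,D_{M,L}(y^{\tau,z}).
\]
Taking expectations gives $e_n\ge X_n$. Since $e_n\ge0$ for all other $n$,
summing against $P$ and taking the supremum over admissible families gives
$\Err(P)\ge\Psi(P)/4000$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
A single one-point interval is admissible, so $\Psi(P)\ge p^*$. In an
admissible family, each interval of length at most $(p^*)^{-2/3}$ has
$P(I)\le(p^*)^{1/3}$. These intervals contribute at most $(p^*)^{1/3}$ in
total. Each longer interval has $|I|^{-1/2}\le(p^*)^{1/3}$, and their
probabilities sum to at most one. Thus $\Psi(P)\le2(p^*)^{1/3}$, and (i)
follows from Theorem~\ref{thm:sharp}.

For (ii), let $J=\lceil N^{1/3}\rceil\le2N^{1/3}$. Cover the window by $J$
consecutive intervals of length $J^2$. This family is admissible, and
Theorem~\ref{thm:sharp}(b) gives $e_n\ge1/(4000J)$ throughout the window.
\end{proof}

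\end{document}
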